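\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\B}{\mathcal B}
\newcommand{\RR}{\mathcal R}
\newcommand{\Ha}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\argmax}{argmax}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title[The limit measures of the $\infty$-eigenvalue problem]
{The limit measures of the $\infty$-eigenvalue problem on convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $u_p$ be the normalized first eigenfunction of the $p$-Laplacian. The limits
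of $u_p^{p-1}dx$ as $p\to\infty$ are known to be probability measures on the set
$M$ of centers of the largest inscribed balls. We determine which measures occur
for convex domains: they are exactly the squares of the ground states of linear
Schr\"odinger operators with convex potentials on convex subsets of $M$. For planar
convex sets and for polytopes the limit is unique. It is the square of the first
Laplace eigenfunction of $M$, whose eigenvalue appears in the expansion of the
$p$-eigenvalue. If $M$ has codimension at least two, all the possible limits occur
in a single smooth convex domain.

\smallskip\noindent
{\bf AMS (MOS) Subject Classification.} 35P30, 35J92, 35B40, 49Q22.
\end{abstract}
\maketitle

\section{INTRODUCTION}

The first eigenvalue $\lambda_p$ of the $p$-Laplacian in a bounded domain
$\Omega\subset\R^N$, $N\ge2$, is the only number for which the problem
\[
\left\{\begin{array}{ll}
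-\dv(|\nabla u|^{p-2}\nabla u)=\lambda_p\,u^{p-1}&\text{in }\Omega,\\
u=0&\text{on }\partial\Omega
\end{array}\right.
\]
has a positive solution. We call $u_p$ the solution with $\|u_p\|_p=1$ and set
$f_p=u_p^{p-1}dx$. We denote by $d_\Omega$ the distance to $\R^N\setminus\Omega$,
by $R_1=\max d_\Omega$ the inradius, and by $M=\argmax d_\Omega$ the high ridge.

It was shown in \cite{JLM} that $\lambda_p^{1/p}\to1/R_1$ and that the uniform
limits $u_\infty$ of $u_p$ solve an eigenvalue problem for the $\infty$-Laplacian.
In the line of \cite{BDM,EG}, Champion, De Pascale and Jimenez \cite{CDJ} related
this limit to optimal transportation. According to their main result
\cite[Theorem 5.1]{CDJ}, each weak* limit $f_\infty$ of $f_p$ maximizes the
Wasserstein distance to the probability measures on $\partial\Omega$, and
\begin{equation}\label{incl}
\spt f_\infty\subset\argmax u_\infty\subset M .
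\end{equation}
They raised the question of equality in both inclusions \cite[Remark 5.2]{CDJ}.
For convex sets the second one is an equality by a result of Yu \cite{Yu}. The
transport formulation was later extended by Bungert and Korolev \cite{BK} to all
minimizers of the $L^\infty$ Rayleigh quotient. However, every probability measure
on $M$ solves the maximization problem, so this formulation does not identify
$f_\infty$ unless $M$ is a point.

Our purpose is to identify $f_\infty$ when $\Omega$ is convex. We prove in Theorem
\ref{main} that $f_\infty$ is a Dirac mass or has the form $\psi^2\Ha^j$ on a
$j$-dimensional convex set $K\subset M$, where $\psi$ vanishes on the relative
boundary of $K$ and
\[
\Delta\psi=W\psi\quad\text{with $W$ convex.}
\]
Nothing more can be said in general: if $\dim M\le N-2$, there is a smooth convex
domain with high ridge $M$ in which each of these measures is a limit of $f_p$. On
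the other hand, if $\dim M=N-1$ or if $\Omega$ is a polytope, then the whole family
$f_p$ converges, $K=M$, and $\psi$ is the first Dirichlet eigenfunction of the
ordinary Laplacian on $M$. In these cases, when $M$ is not a point, we also expand
$\lambda_p$ with relative error $o(1/p)$. Thus $\spt f_\infty=M$ holds for all
convex sets in the plane, and fails for some smooth convex sets in each dimension
$N\ge3$. Nonconvex domains are not treated here.

The closest result that we know is due to Chen \cite[Theorem 1.5]{Ch}. For fixed
$p>2$ he used a Picone decomposition to show that the Laplacian of $D$ governs the
thin product $D\times(-\eps,\eps)$ as $\eps\to0$. Our Proposition \ref{cyl} rests
on the same kind of decomposition, but the domain does not collapse and
$p\to\infty$. For $p=2$, the reduction of a long convex domain to a Schr\"odinger
operator is studied in \cite{GJ}. A general convex set has no product structure,
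and we recover $W$ indirectly: we move $\partial\Omega$ by a distance of order
$p^{-2}$, compute the response of $\lambda_p$ in terms of $f_\infty$, and apply
the Brunn--Minkowski inequality.

Section \S2 collects the known results and the elementary formulas that we use.
In section \S3 we compare the eigenfunctions of two nearby convex sets. The linear
problem is derived in section \S4, and the main theorem is stated and proved in
section \S5.

\section{DEFINITIONS AND PRELIMINARY RESULTS}

From now on $\Omega$ is bounded, open and convex. By scaling we assume $R_1=1$,
except where $R_1$ is displayed. We write $K^\circ$ for the relative interior of a
convex set $K$. Constants $C$ do not depend on $p$, and the index $p$ is often
omitted.

\begin{definition}
For a compact convex set $M$, the class $\G(M)$ consists of the Dirac masses at
points of $M$ and of the probability measures $\psi^2\Ha^j|_K$ such that
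\begin{itemize}
\item $K\subset M$ is compact and convex, of dimension $j\ge1$;
\item $\psi$ is continuous on $K$, positive in $K^\circ$ and zero on
$K\setminus K^\circ$;
\item $\Delta\psi=W\psi$ in $K^\circ$ for some convex function $W:K^\circ\to\R$.
\end{itemize}
\end{definition}

\subsection*{First eigenfunctions of convex sets}
Let $D$ be bounded, open and convex, with first eigenvalue $\lambda=\lambda_p(D)$.
By \emph{the eigenfunction} of $D$ we mean the positive one with $\|u\|_p=1$,
extended by zero. We attach to it
\[
f=u^p,\qquad m=\frac{|\nabla u|^p}{\lambda},\qquad
\mu=\frac{|\nabla u|^{p-2}}{\lambda},\qquad\sigma=\mu\nabla u .
\]
Then $\int f=\int m=1$ and $-\dv\sigma=u^{p-1}$. For fixed $p$, both $\lambda$ and
$u\in W^{1,p}(\R^N)$ depend continuously on $D$ in the Hausdorff distance. Hence
(a)--(c) below pass from smooth to arbitrary convex sets.

\begin{theorem}\label{known}
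\begin{enumerate}
\item[(a)] {\rm\cite{Sak}} $u\in C^1(D)$ and $\log u$ is concave.
\item[(b)] {\rm\cite[Theorem 4.2]{DdG}} $(p-1)|\nabla u|^p\le\lambda(\max u)^p$.
\item[(c)] {\rm\cite{CCS}} $t\mapsto\lambda_p((1-t)D+tD')^{-1/p}$ is concave on
$[0,1]$. In particular $\lambda_p((1-t)D+tD')$ is convex in $t$.
\item[(d)] {\rm\cite{GS}} If $\partial D$ and $\partial D'$ are smooth with
positive curvature, the derivative of $\lambda_p((1-t)D+tD')$ at $t=0$ is
$(p-1)\int_{\partial D}|\nabla u|^p(\mathsf h_D-\mathsf h_{D'})(\mathbf n)$, where
$\mathsf h$ denotes support functions and $\mathbf n$ is the outer normal.
\end{enumerate}
\end{theorem}

By (a), $\nabla u$ vanishes only on the maximum set, which is negligible, and $u$
is smooth elsewhere in $D$. Since $u$ is locally semiconcave, $D^2u$ is integrable
near that set. Truncating the components of $\nabla u$ near zero, we get
$u\in W^{2,1}_{loc}(D)$.

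Now let $D=D_p$ be uniformly bounded, with inradius at most $1$ and tending to $1$.
By (b) we have $\lambda\ge p-1$, and a cone as test function gives
$\lambda^{1/p}\to1$. By (b) again, $u\ge(1-2/p)\max u$ on a ball of radius $1/p$.
It follows that
\begin{equation}\label{basic}
\max u\to1,\qquad\|\nabla u\|_\infty\le1+o(1),\qquad u\le(1+o(1))\,d_D .
\end{equation}
For fixed $\delta>0$, the function $u^{p-2}$ is exponentially small on
$\{u\le1-\delta\}$, and so is $\mu$ on $\{|\nabla u|\le1-\delta\}$. We use this
without further mention. For instance it gives $\|f-u^{p-1}\|_1\to0$ and
$\|\mu-m\|_1\to0$. If $g$ is smooth with $g(0)=0$ and $Y$ is Lipschitz, the
equation gives
\begin{equation}\label{transp}
\int Yg(u)u^{p-1}=\int Yg'(u)\,m+\int g(u)\,\sigma\cdot\nabla Y .
\end{equation}
For $|a|\le2$, $|a\cdot\xi|\le C$ and $|\xi|\le Cp^{1/4}$, Taylor's formula
(for $|a|\le1/2$, a trivial bound) gives
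\begin{equation}\label{taylor}
\Big|a+\frac\xi p\Big|^p=|a|^p+|a|^{p-2}\Big[a\cdot\xi+\frac{|\xi|^2}{2p}
+O\Big((a\cdot\xi)^2+\frac{|\xi|^4}{p^2}\Big)\Big]+O\big((3/4)^p\big).
\end{equation}

\subsection*{Picone's identity}
For positive $u,v$ put $w=p\log(v/u)$, $a=\nabla u$ and
$a'=(u/v)\nabla v=a+u\nabla w/p$. Define
\[
\B(a',a)=|a'|^p-|a|^p-p|a|^{p-2}a\cdot(a'-a),\qquad L(v,u)=e^w\B(a',a).
\]
If $u>0$ solves $-\Delta_pu=\lambda u^{p-1}$ in an open set $O$ and
$0\le v\in W_0^{1,p}(O)$, then \cite{AH}
\begin{equation}\label{picone}
\int_{\{v>0\}}L(v,u)\le\int|\nabla v|^p-\lambda\int v^p .
\end{equation}
Let $\nabla_\perp$ be the part of the gradient orthogonal to $\nabla u$. We have
\begin{gather}
u|a|^{p-2}a\cdot\nabla w=|a'|^p-|a|^p-\B(a',a),\label{B1}\\
\B(a',a)\ge\big(|a'|^{p/2}-|a|^{p/2}\big)^2
+\frac{|a|^{p-1}}{2p|a'|}\,u^2|\nabla_\perp w|^2.\label{B2}
\end{gather}
The first formula restates the definition. For the second, let $\vartheta$ be the
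angle between $a$ and $a'$, and let $t=|a'|/|a|$. Then
$\B(a',a)=|a|^p[t^p-1-p(t-1)+pt(1-\cos\vartheta)]$, and we use
$p(t-1)\le2(t^{p/2}-1)$ and $2(1-\cos\vartheta)\ge\sin^2\vartheta$.

The next lemma turns a displacement of the boundary into a potential.

\begin{lemma}\label{lift}
Let $O$ be open and convex, and let $V=V_p\ge0$ be uniformly Lipschitz with
uniformly bounded support. Let $D_p\subset\{d_O>V/p^2\}$ be as above, with
eigenfunction $v$ and flux $\sigma$, and assume $\int|\sigma\cdot\nabla V|\to0$.
Then $\hat v=v+\min(d_O,V/p^2)\in W^{1,p}_0(O)$ satisfies
\[
\int|\nabla\hat v|^p\le\lambda_p(D_p)\big(1+o(1/p)\big),\qquad
\int\hat v^p\ge1+\frac1p\int Vv^{p-1}.
\]
\end{lemma}
\begin{proof}
In $D_p$ apply \eqref{taylor} with $\xi=\nabla V/p$. Outside $D_p$ we have
$|\nabla\hat v|\le1$ on a set of measure $O(p^{-2})$, and
$|\nabla\hat v|=O(p^{-2})$ elsewhere. The second inequality follows from the
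convexity of $t^p$.
\end{proof}

When we apply this lemma, $V$ is first cut off outside a ball containing $\Omega$.

\subsection*{Log-concave densities}
We use the following standard facts, see \cite{CS,LV}.

\begin{theorem}\label{lc}
Consider a sequence of log-concave probability densities on $\R^N$. Suppose that,
for some $c>0$, each of them exceeds $c$ on a subset of $B_{1/c}$ of measure $c$.
This holds if they are centered and their covariances have an invertible limit.
Then they are bounded by $Ce^{-|x|/C}$. A subsequence converges a.e.\ and in $L^1$
to a log-concave density. In the interior of the support of the limit, the
logarithms converge locally uniformly and their gradients converge a.e.
\end{theorem}

Such a sequence is bounded in $BV(\R^N)$, because the variation of a log-concave
density along a line is twice its supremum on that line.

\section{THE ASYMPTOTIC BEHAVIOR ALONG THE HIGH RIDGE}

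Fix a sequence $p\to\infty$ along which $f_p$ converges to a measure $f_\infty$
that is not a Dirac mass. Let $j$ be the rank of its covariance. By \eqref{incl},
$1\le j\le N-1$. Let $\bar x$ be the barycenter of $u_p^p\,dx$, and let
$e_1,\dots,e_N$ be an orthonormal eigenbasis of its covariance, with eigenvalues
$\ell_1^2\ge\dots\ge\ell_N^2$. Then $\ell_i\to0$ exactly for $i>j$. We introduce
the $p$-dependent coordinates
\[
x=\bar x+\sum_{i\le j}s_ie_i+\sum_{i>j}z_i\,\ell_ie_i .
\]
We call $e_1,\dots,e_j$ the \emph{long} vectors. A \emph{short} vector is a linear
combination, with fixed coefficients, of the $\ell_ie_i$ with $i>j$. Gradients
without a subscript are taken in $x$, and $\partial_e=e\cdot\nabla$.

Write $\tilde f$ for the density of $f\,dx$ in the variables $(s,z)$. We pass to a
subsequence along which the $e_i$ converge and $\tilde f\to\tilde f_\infty$ as in
Theorem \ref{lc}. The marginal $\rho=\int\tilde f_\infty\,dz$ is log-concave. Up to
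an isometry, which we leave implicit, $f_\infty=\rho\,ds$ and
$K:=\spt\rho\subset M$.

\subsection*{Estimates on the directional derivatives}
We say that convex sets $D_p\subset\Omega$ are \emph{admissible} if
$D_p\to\Omega$ and their densities $\tilde f$, written in the coordinates just
fixed, converge as in Theorem \ref{lc}. For example $D_p=\Omega$ is admissible.
Let $u$ be the eigenfunction of $D_p$, let $e$ be long or short, and put
\[
b=p\,\partial_eu,\qquad\text{so that}\qquad\partial_ef=b\,u^{p-1},\qquad
\sigma\cdot\nabla b=\partial_em,\qquad u\,\partial_eb\le b^2/p .
\]
The inequality expresses log-concavity. We test the equation with $g(u)Y\Phi(b)$
and integrate the term containing $\partial_em$ by parts. With $g=g(u)$ and
$\Phi=\Phi(b)$, we obtain
\begin{multline}\label{M}
\int gY\Phi\,u^{p-1}=\int g'Y\Big(\Phi-\frac{b\Phi'}p\Big)m
+\int g\Phi\,\sigma\cdot\nabla Y\\
-\int g\Phi'\,\partial_eY\,m-\int gY\Phi''\,\partial_eb\;m .
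\end{multline}
This holds for $\Phi\in C^2$, $Y$ Lipschitz, and $g$ smooth and zero near $0$. If
$\partial D_p$ is smooth, then $u$ is smooth near the boundary and $g(0)=0$ is
enough.

\begin{lemma}\label{est}
Let $D_p$ be admissible and let $\Phi_0(t)=\sqrt{1+t^2}$.
\begin{enumerate}
\item[(i)] $\int|b|\,(u^{p-2}+\mu)\le C$.
\item[(ii)] If $g$ is smooth, $0\le g\le1$, and $g=0$ on $[0,1-T]$ with $0<T<1$,
then
\[
\limsup\int g(u)\Phi_0''(b)|\partial_eb|\,m\le CT,
\]
with $C$ independent of $g$ and $T$.
\item[(iii)] If $e$ is long, there are $\Theta=\Theta_p\in C^2(\R)$ with
$0\le\Theta'\le1$, $\Theta(t)=t$ for $|t|\le\sqrt p$, and $\sup|\Theta|=o(p)$,
such that
\[
\int|b-\Theta(b)|(f+m)+\int u\,|\Theta''(b)\,\partial_eb|\,m\to0 .
\]
In particular $\int b^2\mu=o(p)$. The same $\Theta$ can be used for finitely many
admissible families.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\partial D_p$ is smooth with positive curvature. Indeed, for
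fixed $p$, the eigenfunctions of such inner approximations converge in $W^{1,p}$,
and in $C^2_{loc}$ off the maximum set. All the integrals to be bounded are lower
semicontinuous under this convergence, so we conclude by a diagonal choice.

\emph{Proof of (i).} We have $\int|b|u^{p-1}=\int|\partial_ef|\le C$ by the $BV$
bound. Take $Y=1$, $g(t)=t$ and $\Phi=\Phi_0$ in \eqref{M}. Since
$u\Phi_0''\partial_eb\le1/p$, we get
$(1-1/p)\int\Phi_0m\le\int\Phi_0f+1/p\le C$.

\emph{Proof of (ii).} Off the maximum set, differentiating the equation gives
\[
-\dv(A\nabla b)=(p-1)u^{p-2}b,\qquad
A=\mu\Big(I+(p-2)\frac{\nabla u\otimes\nabla u}{|\nabla u|^2}\Big).
\]
Note that $A\ge\mu I$ and $A\nabla u=(p-1)\sigma$. Let $\Phi$ be convex with
$\Phi'(0)=0$, and let $h\ge0$ on $[0,\max u]$ with $h(0)=0$. We test with
$h(u)\Phi'(b)$ and integrate $h'(u)\sigma\cdot\nabla\Phi(b)$ by parts. This yields
\begin{equation}\label{Bo}
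\frac1{p-1}\int h\Phi''|\nabla b|^2\mu+\int h'\Phi\,u^{p-1}\le
\int h''\Phi\,m+h'(0)\int_{\partial D_p}\Phi|\sigma|+\int h\,b\Phi'u^{p-2}.
\end{equation}
The computation is legitimate when $\Phi'=0$ near $0$, since the test function then
vanishes near the maximum set. The general case follows by cutting off $\Phi''$
near $0$ and passing to the limit.

Now use \eqref{M} with $Y=1$, and then \eqref{Bo} with $h(t)=\int_0^tg$:
\[
-\int g\Phi_0''\partial_eb\;m=\int g\Phi_0u^{p-1}-\int g'\Phi_0m+o(1)
\le\int h|b|u^{p-2}+o(1)\le CT+o(1).
\]
As $u\Phi_0''(\partial_eb)_+\le1/p$, this proves (ii).

\emph{Proof of (iii).} Let $b_i=p\,\partial_{e_i}u$ for $i\le j$, and let
$\omega=\omega(s)$ be smooth. By (i), $\int|\sigma\cdot\nabla s_i|=O(1/p)$. We
apply \eqref{taylor} with $\xi=u\nabla\omega$, and then \eqref{transp} with
$g(t)=t$ and with $g(t)=t^3/3$. This gives
\begin{equation}\label{test}
\frac1\lambda\int|\nabla(ue^{\omega/p})|^p=\int e^\omega f
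+\frac1{6p}\int e^\omega|\nabla\omega|^2f
+O\Big(\frac1{p^2}\sum_{i\le j}\int b_i^2\mu\Big)+o(1/p).
\end{equation}
By (i) the $O$-term is at most $C/p$.

The limit of $f\,dx$ has a $j$-dimensional convex support, contained in $M$. Choose
$x^*$ and $r>0$ such that this support contains $x^*\pm r\lim e$. Fix $\eps>0$ and
put $\delta=r\eps/8$ and $D'=D_p\cap B(x^*,1+\delta)$. We claim that
\begin{equation}\label{loc}
\lambda_p(D')/\lambda\to1 .
\end{equation}
Let $\omega=-n|s-s^*|^2$, where $s^*$ corresponds to $x^*$, and consider
\[
\min\Big\{ue^{\omega/p},\ \frac{(1+\delta-|x-x^*|)_+}{1+\delta/2}\Big\}
\in W_0^{1,p}(D').
\]
The second function has slope less than $1$, so its energy is exponentially small.
For large $p$ it exceeds the first one on $B(x^*,\delta/4)$. By \eqref{test},
\[
\limsup\frac{\lambda_p(D')}\lambda\le
\limsup\frac{\int e^\omega f}{\int_{B(x^*,\delta/4)}e^\omega f}.
\]
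The right side tends to $1$ as $n\to\infty$, because $x^*$ is in the support of the
limit measure. This proves \eqref{loc}.

Let $\Psi$ be smooth, even and convex, with $\Psi=0$ on $[0,1]$ and $\Psi'=1$ on
$[2,\infty)$. Put $\Phi(t)=\eps p\,\Psi(t/(\eps p))$. At a point of $\partial D_p$
where $\Phi(b)\ne0$ we have, for large $p$, $|\nabla u|\ge\eps$ and
$|\mathbf n\cdot\lim e|\ge\eps/2$. Since $D_p\to\Omega\supset M+B_1$, at such a
point
\[
(\mathsf h_{D_p}-\mathsf h_{D'})(\mathbf n)\ge r\eps/2-\delta-o(1)\ge\delta .
\]
Parts (c) and (d) of Theorem \ref{known}, applied to smooth approximations of
$D'$, now give
\[
\int_{\partial D_p}\Phi|\sigma|\le
C_\eps\,p\int_{\partial D_p}m\,(\mathsf h_{D_p}-\mathsf h_{D'})(\mathbf n)
\le C_\eps\Big(\frac{\lambda_p(D')}\lambda-1\Big)\to0 .
\]
Hence \eqref{Bo} with $h(t)=t$ gives $\int u\Phi''|\nabla b|^2\mu\le Cp$. By (i),
$\int\Phi''m\le C(\eps p)^{-2}$. The Cauchy--Schwarz inequality then shows that
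\[
\int u\,\Phi''|\partial_eb|\,m\le C\eps^{-1}p^{-1/2}.
\]
Therefore \eqref{M} with $Y=1$, $g(t)=t$, and \eqref{Bo} with $h(t)=t(\max u-t)$,
give respectively
\[
\int\Phi f\le\int\Phi\,m+o(1),\qquad 2\int\Phi\,m\le\int\Phi f+o(1).
\]
So both integrals tend to zero. We let $\eps=\eps_p\to0$ slowly enough and take
$\Theta(t)=t-\operatorname{sign}(t)\Phi(t)$. The bound on $\int b^2\mu$ follows
from $b^2\le|b|\sup|\Theta|+Cp\,|b-\Theta(b)|$.
\end{proof}

\subsection*{Comparison of two eigenfunctions}
For a positive convex Lipschitz function $V$ on $\R^j$ we set
\[
\Omega_V=\{x\in\Omega:\ d_\Omega(x)>V(s)/p^2\},\qquad
\kappa_p(V)=p\Big(\frac{\lambda_p(\Omega_V)}{\lambda_p(\Omega)}-1\Big).
\]
Since $d_\Omega$ is concave in $\Omega$, the set $\Omega_V$ is convex and contains
a homothetic copy of $\Omega$ of ratio $1-p^{-2}\sup_\Omega V$. Hence
$0\le\kappa_p(\theta V)\le C$ for $0<\theta\le1$.

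Let $\theta_p\in(0,1]$ tend to $\theta$, and let $u$ and $v$ be the eigenfunctions
of $\Omega$ and $\Omega_{\theta_pV}$. The symbols $\lambda',f',m',\sigma',b',\rho'$
refer to $v$.

\begin{proposition}\label{comp}
Assume that $\kappa_p(\theta_pV)\to\kappa$ and $\liminf\int\min(f,f')>0$. Then,
along a subsequence, $\tilde f'\to\phi(s)^2\tilde f_\infty$ in $L^1$, where
$\phi\in H^1_{loc}(K^\circ)$ and
\[
\int\Big(\frac23|\nabla\phi|^2+\theta V\phi^2\Big)\rho\,ds\le\kappa .
\]
\end{proposition}

\begin{proof}
By the assumption on $\min(f,f')$, Theorem \ref{lc} applies to $\tilde f'$. So we
may assume that $\tilde f'\to\tilde f'_\infty$, and both families are admissible.
Put $w=p\log(v/u)$ and $\kappa'=\kappa-\theta\int V\rho'$.

\emph{Step 1: estimates on $w$.} Fix $n$ and let $\RR=\{|w|\le n,\ u\ge1/n\}$.
Lemma \ref{lift} and \eqref{picone} give
$\int L(\hat v,u)\le\lambda(\kappa'+o(1))/p$. On $\RR$, replacing $v$ by $\hat v$
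changes $w$ and $\nabla w$ by $O(1/p)$. So \eqref{B2} and \eqref{basic} imply
\begin{equation}\label{perp}
\limsup\int_\RR e^wu^2|\nabla_\perp w|^2m\le2\kappa' .
\end{equation}
Let $\varphi=(v^p-e^{-n-1}u^p)_+$. As in \cite{DS}, we test the equations of $v$
and $u$ with $\varphi/v^{p-1}$ and $\varphi/u^{p-1}$, and subtract:
\[
\int_{\{\varphi>0\}}\big(L(v,u)+e^{-n-1}L(u,v)\big)=(\lambda'-\lambda)\int\varphi
\le C\lambda/p .
\]
Thus $Q=(L(v,u)+L(u,v))/\lambda+(m+m')/p$ satisfies $\int_\RR Q\le C/p$. We use
\eqref{B1} and \eqref{B2}, also with $u$ and $v$ exchanged, and find on $\RR$
\[
\mathcal D:=|m'-e^wm|+|\sigma\cdot\nabla w|+|\sigma'\cdot\nabla w|
\le C\big(\sqrt{Q\min(m,m')}+Q\big).
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{small}
\int_\RR|X|\,\mathcal D\to0\quad\text{whenever}\quad\sup|X|=o(p)
\ \text{ and }\ \int|X|\min(m,m')\le C .
\end{equation}
By \eqref{perp} and \eqref{small}, the field $\nabla w$ is, on $\RR$, the sum of a
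term bounded in $L^2(m)$ and a term tending to zero in $L^1(m)$. The bound on
$L(u,v)$ gives the same for $m'$. Consequently
\begin{equation}\label{ui}
\int_\RR|\nabla w|\,m\le C,\qquad\int_\RR|\nabla w|\,|m'-e^wm|\to0,\qquad
\int_{A_p}|\nabla w|\,m\to0,
\end{equation}
the last for any sets $A_p\subset\RR$ with $\int_{A_p}m\to0$.

\emph{Step 2: passing from $m$ to $f$.} Let $Z=Z(s,w)$ be a bounded Lipschitz
function that vanishes for large $|w|$. We claim that
\begin{equation}\label{short}
\int Z\,[\Phi(b')-\Phi(b)]\,f\to0\qquad
\text{if $e$ is short, and $\Phi\in C_c^\infty(\R)$ or $\Phi=\Phi_0$},
\end{equation}
and that, if $Z$ takes its values in $\R^j$,
\begin{equation}\label{long}
\limsup\Big|\int Z\cdot\nabla_sw\,f\Big|^2\le6\kappa'\limsup\int|Z|^2e^{-w}f .
\end{equation}
Take $Z$ scalar. Let $\Phi$ be as in \eqref{short} if $e$ is short, and
$\Phi=\Theta$ if $e$ is long. In both cases $|\Phi'|\le C$, and $\Phi(b)$ and
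$\Phi(b')$ are uniformly $o(p)$. Let $g$ vanish near $0$. We write \eqref{M} for
$u$ with $Y=Z$, and for $v$ with $Y=e^{-w}Z$. All the integrands are supported in
some $\RR$.

By \eqref{small} and Lemma \ref{est}(i), the terms with $\sigma\cdot\nabla Y$ and
those with the factor $1/p$ tend to zero. In the other terms on the right that do
not contain $\Phi''$, we may replace $e^{-w}m'$, $g(v)$, $g'(v)$ by $m$, $g(u)$,
$g'(u)$. This follows from \eqref{small}, \eqref{ui} and $v-u=O(1/p)$ on $\RR$.
Subtracting the two identities, we get
\begin{multline}\label{diff}
g(1)\int Z[\Phi(b')-\Phi(b)]f=\int g'Z[\Phi(b')-\Phi(b)]\,m
+\int g\,\Phi'(b')Z\,\partial_ew\,m\\
-\int g\,[\Phi'(b')-\Phi'(b)]\,\partial_eZ\,m+\mathcal J+o(1),
\end{multline}
where $\mathcal J$ collects the two terms with $\Phi''$. On $\RR$ we have
\[
b'-b=v\,\partial_ew+O(|b|/p),\qquad|\partial_eZ|\le C|e|(1+|\nabla w|).
\]

If $e$ is short, then $|e|\to0$, and the three integrals on the right of
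\eqref{diff} tend to zero by \eqref{ui}. Take $g$ as in Lemma \ref{est}(ii) with
$g(1)=1$. Since $|\Phi''|\le C\Phi_0''$, we have $\limsup|\mathcal J|\le CT$.
Letting $T\to0$ proves \eqref{short}.

If $e$ is long, Lemma \ref{est}(iii) shows that $\mathcal J\to0$ and that $\Theta$
may be replaced by the identity on the left. The same replacement is allowed on the
right by \eqref{ui}, because the subset of $\RR$ where $\max(|b|,|b'|)>\sqrt p$ has
$m$-measure $o(1)$. As $\partial_ew=b'/v-b/u$, we arrive at
\[
\Big(\int_0^1h\Big)\int Z\,\partial_ew\,f=\int h(u)Z\,\partial_ew\,m+o(1),
\qquad h=(tg)'.
\]
Here $h$ is an arbitrary smooth function vanishing near $0$. We sum over the long
vectors, discard the part of $\nabla w$ parallel to $\nabla u$ by \eqref{small},
and use \eqref{perp} and the Cauchy--Schwarz inequality. The square of the right
side is then asymptotically at most
\[
2\kappa'\int|Z|^2e^{-w}\frac{h(u)^2}{u^2}\,m
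=2\kappa'\Big(\int_0^1\frac{h^2}{t^2}\Big)\int|Z|^2e^{-w}f+o(1),
\]
where the equality comes from \eqref{transp} and \eqref{small}. Letting $h$
increase to $3t^2$ gives \eqref{long}.

\emph{Step 3: the limit of $w$ does not depend on $z$.} Let $S$ and $S'$ be the
interiors of the supports of $\tilde f_\infty$ and $\tilde f'_\infty$. These convex
sets meet, and we call $J$ the projection of $S\cap S'$ on $\R^j$. On $S\cup S'$
we have, almost everywhere,
$w\to w_\infty=\log(\tilde f'_\infty/\tilde f_\infty)\in[-\infty,\infty]$.

Use \eqref{short} with $\Phi=\Phi_0$, first with a cutoff $Z=Z(w)$ and then with
$e^wZ(w)$. Together with Lemma \ref{est}(i) this gives
\[
\limsup\int_{\{|w|\le n\}}|\nabla_zw|\,(f+f')\le C,\qquad
\text{with $C$ independent of $n$.}
\]
So the $z$-derivatives of the truncations of $w_\infty$ at the levels $\pm n$ are
measures, locally bounded in $S$ and in $S'$ uniformly in $n$. Divide by $n$ and
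let $n\to\infty$. We find that $1_{S\setminus S'}$ is independent of $z$ in $S$,
and $1_{S'\setminus S}$ is independent of $z$ in $S'$. Hence $S$ and $S'$ have the
same section over almost every $s\in J$.

Let the short vector $e$ have coefficients $\xi\in\mathbb Q^{N-j}$. Almost
everywhere in $S\cap S'$ we have $b\to\xi\cdot\nabla_z\log\tilde f_\infty$ and
$b'\to\xi\cdot\nabla_z\log\tilde f'_\infty$. We pass to the limit in
\eqref{short} for a countable dense set of $\Phi\in C_c^\infty$. By the
Cram\'er--Wold theorem, for almost every $s\in J$ the maps
\[
-\nabla_z\log\tilde f_\infty(s,\cdot)\qquad\text{and}\qquad
-\nabla_z\log\tilde f'_\infty(s,\cdot)
\]
push $\tilde f_\infty(s,z)\,dz$ to the same measure. Both are gradients of convex
functions. By McCann's theorem \cite{McC}, two such gradients with the same image
of an absolutely continuous measure agree almost everywhere. Therefore
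$w_\infty=\omega(s)$ on $S\cap S'$, with $\omega$ locally Lipschitz in $J$. Over
the complement of $J$ we have $w_\infty=-\infty$ in $S$ and $w_\infty=+\infty$
in $S'$.

\emph{Step 4: the energy of $\omega$.} Let $\zeta\in C_c^\infty(J;\R^j)$. Let $H$
be smooth, with $H'$ compactly supported, $H'(0)=1$ and $|H|\le\eps$. For
$Z=\zeta\,H'(w-\omega)$,
\[
\int Z\cdot\nabla_sw\,f=\int Z\cdot\nabla\omega\,f-\int H(w-\omega)\dv_s(\zeta f)
=\int\zeta\cdot\nabla\omega\,\rho+O(\eps)+o(1).
\]
So \eqref{long} gives
$|\int\zeta\cdot\nabla\omega\,\rho|^2\le6\kappa'\int|\zeta|^2e^{-\omega}\rho$,
that is,
\begin{equation}\label{fisher}
\int_J|\nabla\omega|^2e^\omega\rho\le6\kappa' .
\end{equation}

It remains to cross $\partial J$. We first show that
\begin{equation}\label{slice}
\int|\nabla_s\tilde f(s,z)|\,dz\le C\qquad
\text{locally uniformly for }s\in K^\circ .
\end{equation}
Let $(s^0,z^0)\in S$ and $U=\log\tilde f$. Then $U\le C$ everywhere and $U\ge-C$
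near $(s^0,z^0)$. For $s$ near $s^0$, we evaluate the tangent plane of $U$ at
$(s,z)$ at the two points obtained from $(s,z^0)$ by changing $s_i$ by $\pm\delta$.
Concavity gives $\delta|\partial_{s_i}U|\le C+\nabla_zU\cdot(z^0-z)$. Multiplying
by $\tilde f$ and integrating by parts in $z$ proves \eqref{slice}.

Now let $H$ be any smooth function with $H'$ compactly supported, and let $\zeta$
be supported in a fixed compact subset of $K^\circ$. Extend $\omega$ by $-\infty$
outside $J$. In the identity
\[
\int H(w)\dv\zeta\,f=-\int H'(w)\,\zeta\cdot\nabla_sw\,f
-\int H(w)\,\zeta\cdot\nabla_sf
\]
we use \eqref{long} and \eqref{slice}, and obtain
$|\int H(\omega)\rho\dv\zeta|\le C\|\zeta\|_2$. Hence
$H(\omega)\in H^1_{loc}(K^\circ)$, with gradient $H'(\omega)\nabla\omega\,1_J$.
Letting $H'$ increase to $\frac12e^{t/2}$, we deduce from \eqref{fisher} that
\[
\phi=e^{\omega/2}1_J\in H^1_{loc}(K^\circ),\qquad
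\frac23\int|\nabla\phi|^2\rho\le\kappa' .
\]

Finally we repeat the argument with $f'$ in place of $f$. We take
$Z=\zeta H'(w)e^w$ and extend $\omega$ by $+\infty$. This shows that
$H(\omega)\in H^1_{loc}((\spt\rho')^\circ)$. Since $\rho'=e^\omega\rho$ in $J$,
\eqref{fisher} gives $\int|\nabla H(\omega)|^2\rho'\le6\kappa'\|H'\|_\infty^2$.
Choose $H(t)=H_0(t/n)$, with $H_0=0$ on $(-\infty,0]$ and $H_0=1$ on $[1,\infty)$,
and let $n\to\infty$. Then $1_J$ is constant on $(\spt\rho')^\circ$. So $\rho'$ is
carried by $J$, and $\tilde f'_\infty=\phi^2\tilde f_\infty$.
\end{proof}

\section{THE LINK WITH A LINEAR EIGENVALUE PROBLEM}

\subsection*{General convex sets}
We keep the sequence and the notation of section \S3, and put
\[
\mathcal F_V(\phi)=\int\Big(\frac23|\nabla\phi|^2+V\phi^2\Big)\rho\,ds .
\]
All the functions $\phi$, $\chi$ in the next statement have norm $1$ in
$L^2(\rho)$.

\begin{proposition}\label{resp}
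For $V$ positive, convex and Lipschitz,
\[
\inf_{\phi\in H^1_{loc}(K^\circ)}\mathcal F_V(\phi)\le\liminf\kappa_p(V)\le
\limsup\kappa_p(V)\le\inf_{\chi\in C^\infty(\R^j)}\mathcal F_V(\chi).
\]
\end{proposition}

\begin{proof}
For the upper bound let $e^\omega=\chi^2+\eps$ and
$\varphi=(ue^{\omega/p}-(V+\eps)/p^2)_+$. By \eqref{basic},
$\varphi\in W^{1,p}_0(\Omega_V)$ for large $p$. The term $V/p^2$ changes the energy
by $o(\lambda/p)$, by \eqref{taylor} and Lemma \ref{est}(i). So \eqref{test} and
Lemma \ref{est}(iii) give
\[
\frac1\lambda\int|\nabla\varphi|^p\le\int e^\omega f
+\frac2{3p}\int|\nabla\chi|^2\rho+o(1/p).
\]
By convexity,
$\int\varphi^p\ge\int e^\omega f-\frac1p\int(V+\eps)e^\omega\rho+o(1/p)$. We divide
and let $\eps\to0$.

For the lower bound, recall that on a convex set of diameter $\delta$ the
Poincar\'e inequality holds with constant $\delta^2/\pi^2$ for every log-concave
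weight \cite{FNT}. Cutting $K$ into small convex cells, we see that
\begin{equation}\label{compact}
\Big\{\phi\in H^1_{loc}(K^\circ):\ \int\phi^2\rho=1,\
\int|\nabla\phi|^2\rho\le C_0\Big\}\quad\text{is compact in }L^2(\rho).
\end{equation}
Take $C_0=\frac32\limsup\kappa_p(V)$, and let $c\in(0,1]$ be the minimum of
$\int\min(1,\phi^2)\rho$ on this set.

Suppose that the lower bound fails along a subsequence. By Proposition \ref{comp}
with $\theta_p=1$, we then have $\int\min(f,f')\to0$. For fixed $p$ this integral
depends continuously on $\theta_p$ and tends to $1$ as $\theta_p\to0$. So we can
choose $\theta_p$ to make it equal to $c/2$. Along a further subsequence,
Proposition \ref{comp} yields $\phi$ in the set \eqref{compact} with
$\int\min(1,\phi^2)\rho=c/2$, a contradiction.
\end{proof}

\begin{proposition}\label{struct}
The measure $f_\infty$ belongs to $\G(M)$.
\end{proposition}

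\begin{proof}
Let $\varphi_r$ be the positive, $L^2$-normalized first Dirichlet eigenfunction of
the Laplacian in $B_r\subset\R^j$, extended by zero. Let $\nu/r^2$ be its
eigenvalue. Define
\[
W_r(\tau)=\inf\Big\{\int|\nabla\chi|^2\rho:\ \chi\in C_c^\infty(B_r(\tau)),\
\int\chi^2\rho=1\Big\}-\frac\nu{r^2}.
\]
The function $(x,\tau)\mapsto d_\Omega(x)-V(s-\tau)/p^2$ is concave on
$\Omega\times\R^j$. By Theorem \ref{known}(c) and domain monotonicity,
$\tau\mapsto\kappa_p(V(\cdot-\tau))$ is therefore convex. We apply Proposition
\ref{resp} to the translates of $V=1+n\dist(\cdot,B_r)$ and let $n\to\infty$, using
\eqref{compact} for the lower bound. This gives
\begin{equation}\label{mid}
W_r\Big(\frac{\tau_0+\tau_1}2\Big)\le\frac{W_r(\tau_0)+W_r(\tau_1)}2\qquad
\text{if }B_r\Big(\frac{\tau_0+\tau_1}2\Big)\Subset K^\circ .
\end{equation}
The balls centered at $\tau_0$ and $\tau_1$ need not lie in $K$. In particular
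$W_r$, being locally bounded, is convex on $\{\tau:B_r(\tau)\Subset K^\circ\}$.

The function $\psi=\sqrt\rho$ is log-concave, so $W=\Delta\psi/\psi$ is a Radon
measure in $K^\circ$. Let $B_r(\tau)\Subset K^\circ$, let
$\chi\in H^1_0(B_r(\tau))$ be the positive minimizer in the definition of
$W_r(\tau)$, and put $\varphi=\varphi_r(\cdot-\tau)$. We test the equation of
$\chi$ with $\varphi/\psi$ and that of $\varphi$ with $\chi\psi$. Subtraction gives
\[
W_r(\tau)\int\psi\chi\varphi=-\int\nabla\psi\cdot\nabla(\chi\varphi)
=\int\psi\chi\varphi\,dW .
\]
Rescaled to the unit ball, the equation of $\chi$ is the Laplace eigenvalue
equation with a drift of size $O(r)$. By the $W^{2,q}$ estimates and Hopf's lemma,
$\psi\chi/\varphi\to1$ uniformly in $B_r(\tau)$ as $r\to0$, locally uniformly in
$\tau$. Hence $|W_r-W*\varphi_r^2|\le o(1)\,|W|*\varphi_r^2$, and $W_r\to W$ in
distributions. Thus $W$ is a convex function, and the convergence is locally
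uniform in $K^\circ$.

It remains to prove the boundary condition. Take the upper semicontinuous
representative of $\rho$, and suppose that it is positive at a point of
$\partial K$, which we take as the origin. By log-concavity,
$\rho(rs)\to\rho(0)1_T(s)$ boundedly and almost everywhere as $r\to0$, where
$T\ne\R^j$ is the tangent cone of $K$. The function $1_T*\varphi_1^2$ attains its
maximum and is not constant, so it is not subharmonic. Hence for some $\tau$
\[
0>\tfrac12\Delta(1_T*\varphi_1^2)(\tau)
=\int_T\big(|\nabla\varphi_1|^2-\nu\varphi_1^2\big)(s-\tau)\,ds .
\]
The test function $\varphi_r(\cdot-r\tau)$ then shows that
$W_r(r\tau)\le-c/r^2$ for some $c>0$ and all small $r$. For $\tau_1\in K^\circ$,
\eqref{mid} gives $W_r((r\tau+\tau_1)/2)\to-\infty$. This is impossible, since the
limit is $W(\tau_1/2)$. So $\psi$ tends to zero on $\partial K$.
\end{proof}

\subsection*{Sets that are cylindrical along the ridge}
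We now use fixed Euclidean coordinates $x=(s,y)\in\R^k\times\R^{N-k}$, where
$k=\dim M\ge1$ and $M\subset\R^k\times\{0\}$.

\begin{proposition}\label{cyl}
Let $P\subset\R^{N-k}$ be bounded, open and convex, with inradius $1$ and high
ridge $\{0\}$. Let $V\ge0$ be Lipschitz on $\R^k$, and let $D_p$ be open convex
sets with
\[
D_p\subset\Omega\cap\{d_P(y)>V(s)/p^2\}.
\]
Assume that for each compact $A\subset M^\circ$ there is $\delta>0$ such that, for
every $\eps>0$ and all large $p$,
\[
D_p\supset(A+B_{1+\delta})\cap\{d_P(y)>(V(s)+\eps)/p^2\}.
\]
Let $E$ and $\psi$ be the first Dirichlet eigenvalue and the normalized ground
state of $-\frac23\Delta+V$ in $M^\circ$. Then the eigenfunctions $v$ of $D_p$
satisfy $v^p\,dx\overset*\rightharpoonup\psi^2\Ha^k|_M$, and
\[
\kappa_p:=p\big(\lambda_p(D_p)/\lambda_p(P)-1\big)\to E .
\]
\end{proposition}

\begin{proof}
Let $u=u(y)$ be the eigenfunction of $P$, with its quantities $\lambda,m,\sigma$.

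\emph{Upper bound.} Let $\chi=\chi_0^3$, with $0\le\chi_0\in C_c^\infty(M^\circ)$
and $\int\chi^2=1$. Such functions approximate $\psi$ in $H^1_0$. Put $A=\spt\chi$
and $e^\omega=\chi^2+p^{-3/2}$, so that $|\nabla\omega|\le Cp^{1/4}$. For large $p$
the function
\[
\varphi=\min\Big\{\Big(ue^{\omega/p}-\frac{V+\eps}{p^2}\Big)_+,\
\frac{(1+\delta-\dist(x,A))_+}{1+\delta/2}\Big\}
\]
belongs to $W_0^{1,p}(D_p)$. The second entry has exponentially small energy. To
the first we apply \eqref{taylor}, now with $a\cdot\xi=0$. Since
$\int_Pu^2m\to1/3$ by \eqref{transp}, we get
\[
\frac1\lambda\int|\nabla\varphi|^p\le1+\frac2{3p}\int|\nabla\chi|^2+o(1/p).
\]
On $A\times\{|y|<\delta/4\}$ the minimum is the first entry, and $u^{p-1}$ is
exponentially small for $|y|\ge\delta/4$. So
$\int\varphi^p\ge1-\frac1p\int(V+\eps)\chi^2+o(1/p)$, and $\limsup\kappa_p\le E$.

\emph{Lower bound.} Integrating over the sections gives
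$\int|\nabla_yv|^p\ge\lambda$. Hence $\kappa_p\ge0$ and
\[
\int|\nabla v|^{p-2}|\nabla_sv|^2\le\lambda_p(D_p)-\lambda=O(\lambda/p).
\]
So Lemma \ref{lift} applies with $O=\R^k\times P$. Pass to a subsequence along
which $\kappa_p\to\kappa$ and $v^p\,dx\overset*\rightharpoonup\gamma$. By
\eqref{basic}, $\gamma$ is a probability measure on $M$. It is also the limit of
$\hat v^p\,dx$. By \eqref{picone},
\[
\int L(\hat v,u)\le\frac\lambda p\big(\kappa'+o(1)\big),\qquad
\kappa'=\kappa-\int V\,d\gamma .
\]
Put $e^w=(\hat v/u)^p$ and $\hat m=|\nabla\hat v|^p/\lambda$. By \eqref{B2} and
\eqref{B1}, $\|\hat m-e^wm\|_1\to0$ and $\int u|\sigma\cdot\nabla e^w|\to0$. We
apply \eqref{transp} on each section and note that $u(0)\to1$. This gives
\[
\int Y(s)h(u)\,e^wm\to\Big(\int_0^1h\Big)\int Y\,d\gamma
\]
for continuous $Y$ and smooth $h$ vanishing near $0$.

Let $\zeta\in C_c^\infty(\R^k;\R^k)$. Since $u$ does not depend on $s$, we have
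$|\nabla_sw|\le|\nabla_\perp w|$. Integration by parts, \eqref{B2} and the
Cauchy--Schwarz inequality give
\[
\Big|\int h(u)\dv\zeta\;e^wm\Big|^2=\Big|\int h(u)\,\zeta\cdot\nabla_sw\;e^wm\Big|^2
\le(2\kappa'+o(1))\int\frac{h(u)^2}{u^2}|\zeta|^2e^wm\,|a||a'| .
\]
By Young's inequality, $e^wm|a||a'|\le(1+o(1))(e^wm+\hat m/p)$. We let
$p\to\infty$ and then let $h$ increase to $3t^2$:
\[
\Big|\int\dv\zeta\,d\gamma\Big|^2\le6\kappa'\int|\zeta|^2d\gamma .
\]
This says that the Fisher information of $\gamma$ is at most $6\kappa'$. In other
words $\gamma=\phi^2ds$, with $\phi\in H^1(\R^k)$ and
$4\int|\nabla\phi|^2\le6\kappa'$. As $\phi$ vanishes outside the convex set $M$, it
belongs to $H^1_0(M^\circ)$, and
\[
E\le\int\Big(\frac23|\nabla\phi|^2+V\phi^2\Big)\le\kappa\le E .
\]
Hence $\kappa=E$ and $\phi^2=\psi^2$, whatever the subsequence.
\end{proof}

\section{IDENTIFICATION OF THE LIMITS}

When $k=\dim M\ge1$, let $\nu(M)$ and $\psi_M$ be the first Dirichlet eigenvalue
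and the $L^2$-normalized first eigenfunction of the Laplacian in $M^\circ$. We can
now state the main result.

\begin{theorem}\label{main}
Let $\Omega\subset\R^N$ be bounded, open and convex, with high ridge $M$ of
dimension $k$.
\begin{enumerate}
\item Every weak* cluster point $f_\infty$ of $f_p$ as $p\to\infty$ belongs to
$\G(M)$.
\item Suppose that $k=N-1$, or that $\Omega$ is a polytope and $k\ge1$. Then the
whole family $f_p$ converges to $\psi_M^2\Ha^k|_M$. In particular
$\spt f_\infty=\argmax u_\infty=M$. Moreover
\[
\lambda_p(\Omega)=\lambda_p(P)\Big(1+\frac{2R_1^2\,\nu(M)}{3p}+o(1/p)\Big).
\]
Here $P=(-R_1,R_1)$ if $k=N-1$. For a polytope, $P$ is the cross-section of the
prism bounded by the hyperplanes of those facets that touch all the largest
inscribed balls.
\item Conversely, let $M\subset\R^N$ be any nonempty compact convex set with
$\dim M\le N-2$. There is a bounded convex domain with $C^\infty$ boundary and high
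ridge $M$ for which the set of cluster points of $f_p$ is exactly $\G(M)$.
\end{enumerate}
\end{theorem}

For the third part we need a lemma on linear operators.

\begin{lemma}\label{approx}
Let $N\ge3$. Let $M$ be a compact convex subset of a hyperplane $\Pi$ of
$\R^{N-1}$, and let $G\supset M$ be bounded, open and convex in $\R^{N-1}$. Each
$\gamma\in\G(M)$ is a weak* limit of squares of normalized Dirichlet ground states
of $-\frac23\Delta+V$ in $G$, where $V\ge0$ is smooth, convex, Lipschitz and zero
near $M$.
\end{lemma}

\begin{proof}
Let $\gamma=\psi^2\Ha^j|_K$. The convex function $W$ is bounded below. Testing the
equation with $(\psi-\eps)_+$ shows that $\psi\in H_0^1(K^\circ)$ and
$\int(|\nabla\psi|^2+W\psi^2)\le0$. This quadratic form is nonnegative, since
$\psi$ is a positive solution. So $\psi$ is the ground state of $-\Delta+W$. We
replace $K$ by its product with a small ball orthogonal to it in $\Pi$, and
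multiply $\psi$ by the ground state of that ball. We may thus assume that
$K\subset G\cap\Pi$ has dimension $N-2$. This covers Dirac masses as well.

Take convex Lipschitz functions on $\Pi$ that increase to $\frac23W$ in $K^\circ$
and to $+\infty$ outside $K$. By monotone convergence and Rellich's theorem, the
corresponding ground states in $G\cap\Pi$ converge to $\psi$ in $L^2$. So it is
enough to approximate $\chi^2\Ha^{N-2}$, where $\chi$ is the ground state of
$-\frac23\Delta+V_0$ in $G\cap\Pi$ and $V_0$ is convex and Lipschitz. Let $E_0$ be
its eigenvalue.

Write $s=(s',t)\in\Pi\times\R$, fix $c>\max_MV_0$, and put
\[
V^\alpha=\big(V_0(s')+\alpha|t|-c\big)_+ .
\]
This function is convex and vanishes near $M$. Let $\eta_\alpha$ be the normalized
ground state of $-\frac23\partial_t^2+\alpha|t|$ on $\R$, with eigenvalue
$\beta_\alpha$. By scaling, $\eta_\alpha$ decays exponentially on the scale
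$\alpha^{-1/3}$, and the spectral gap is proportional to $\alpha^{2/3}$.

In $G$, the difference $V^\alpha-(V_0+\alpha|t|-c)$ is nonnegative, bounded, and
supported in $|t|\le C/\alpha$. We test with $\chi_1(s')\eta_\alpha(t)$, cut off in
$t$, where $\chi_1\in C_c^\infty(G\cap\Pi)$. As $\alpha\to\infty$, this bounds the
first eigenvalue for $V^\alpha$ by $\beta_\alpha-c+E_0+o(1)$. Let $\Psi_\alpha$ be
the ground state, extended by zero, and let
$\chi_\alpha=\int\Psi_\alpha\eta_\alpha\,dt$. This bound and the spectral gap give
\[
\|\Psi_\alpha-\chi_\alpha\eta_\alpha\|_2\to0,\qquad
\int\Big(\frac23|\nabla\chi_\alpha|^2+V_0\chi_\alpha^2\Big)\le E_0+o(1).
\]
Each limit of $\chi_\alpha$ has norm $1$ and vanishes outside $\overline G\cap\Pi$,
so it equals $\chi$. Thus
$\Psi_\alpha^2\,ds\overset*\rightharpoonup\chi^2\Ha^{N-2}$. Finally we mollify
$V^\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
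(1) A Dirac limit lies in $\G(M)$ by \eqref{incl}. Any other limit does by
Proposition \ref{struct}.

(2) Place the origin in $M^\circ$. We check the hypotheses of Proposition
\ref{cyl} with $V=0$ and $D_p=\Omega$.

Let $\Omega=\bigcap_i\{\mathbf n_i\cdot x<c_i\}$ be a polytope, with
$|\mathbf n_i|=1$. Then $M=\bigcap_i\{\mathbf n_i\cdot x\le c_i-1\}$. Let
$I=\{i:c_i=1\}$. For $i\in I$ the vector $\mathbf n_i$ is orthogonal to $M$, and
$P=\bigcap_{i\in I}\{\mathbf n_i\cdot y<1\}$. No $y\ne0$ satisfies
$\mathbf n_i\cdot y\le0$ for all $i\in I$, since a small multiple of it would lie
in $M$. So $P$ is bounded, with inradius $1$ and high ridge $\{0\}$. For
$i\notin I$ we have $c_i-\mathbf n_i\cdot x>1$ on $M^\circ$, which gives the second
inclusion.

Let $k=N-1$. Since $M+B_1\subset\Omega$, the unit ball centered at $0$ can touch
$\partial\Omega$ only at $(0,\pm1)$. It touches at both points, because $0$
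maximizes $d_\Omega$. So $\Omega\subset\{|y|<1\}$. Let $A\subset M^\circ$ be
compact, and let $r>0$ be such that $M$ contains the closed $r$-neighborhood of $A$
in $\R^{N-1}$. If $x=(s,y)\in A+B_{1+\delta}$ and $s\notin M$, then
\begin{equation}\label{inside}
\dist(x,M)^2\le(\dist(s,A)-r)^2+y^2\le(1+\delta)^2-r^2<1
\end{equation}
for small $\delta$. These points stay in a compact subset of $\Omega$. As
$M\times(-1,1)\subset\Omega$, the second inclusion follows.

(3) If $N=2$, then $M$ is a point and a disc will do. Let $N\ge3$, write
$x=(s,y)\in\R^{N-1}\times\R$, and place $M$ in a hyperplane of $\R^{N-1}$. Fix a
distance inducing the weak* convergence. Choose $\gamma_n\in\G(M)$ such that each
element of $\G(M)$ is a cluster point of $(\gamma_n)$.

For a smooth, convex, coercive function $q\ge0$ vanishing on $M$, the set
\[
\Omega[q]=\{(s,y):\ y^2+2q(s)<1\}
\]
is bounded and convex, with $C^\infty$ boundary. Call $q$ \emph{flat} if, for some
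$c<1/2$ and all $s_0$ in a neighborhood of $M$,
\[
q(s)\le c\,|s-s_0|^2\qquad\text{whenever }|s-s_0|\le1 .
\]
In that case $\Omega[q]$ has inradius $1$. Its high ridge has dimension $N-1$,
contains $M$ in its relative interior $G[q]$, and lies in $\{q=0\}$.

We start with a function $q_0$ vanishing on $M+B_2$, and construct flat functions
$q_n=q_{n-1}+V_n/p_n^2$. Lemma \ref{approx} with $G=G[q_{n-1}]$ provides $V_n$
whose squared ground state is at distance less than $1/n$ from $\gamma_n$. After
adding a small multiple of a mollification of $(\dist(\cdot,M)-1/(2n))_+$, we may
also assume that $V_n>0$ where $\dist(\cdot,M)>1/n$.

By \eqref{inside} and $\sqrt{1-2t}=1-t-O(t^2)\le1-t$, the sets
$D_p=\Omega[q_{n-1}+V_n/p^2]$ satisfy the hypotheses of Proposition \ref{cyl} in
$\Omega[q_{n-1}]$, with $P=(-1,1)$. They also converge to $\Omega[q_{n-1}]$. So we
can take $p_n>n$ so large that:
\begin{itemize}
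\item $q_n$ is flat and $\|q_n-q_{n-1}\|_{C^n(B_n)}\le2^{-n}$;
\item the measure $f_{p_n}$ of $\Omega[q_n]$ is within $2/n$ of $\gamma_n$;
\item for each $l<n$, the measures $f_{p_l}$ of $\Omega[q_n]$ and of
$\Omega[q_{n-1}]$ are within $2^{-n}$ of each other.
\end{itemize}
The limit $q=\lim q_n$ is smooth and convex, and $\{q=0\}=M$. Moreover
$q(s)\le|s-s_0|^2/2$ for $s_0\in M$ and $|s-s_0|\le1$. Hence $\Omega[q]$ has
inradius $1$ and high ridge $M$. Since $\Omega[q_n]\to\Omega[q]$, the measure
$f_{p_n}$ of $\Omega[q]$ is within $2/n+2^{-n}$ of $\gamma_n$. So each element of
$\G(M)$ is a cluster point of $f_p$, and by (1) there are no others.
\end{proof}

\begin{remark}
The theorem determines $f_\infty$ for every planar convex set. Either $M$ is a
point and $f_\infty$ is a Dirac mass, or $M$ is a segment $[-\ell/2,\ell/2]$. In
the second case, the formula
$\lambda_p((-1,1))=(p-1)\big(\frac{\pi/p}{\sin(\pi/p)}\big)^p$ gives
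\[
f_\infty=\frac2\ell\cos^2\Big(\frac{\pi s}\ell\Big)\,ds,\qquad
R_1^p\,\lambda_p=p-1+\frac{\pi^2}6+\frac{2\pi^2R_1^2}{3\ell^2}+o(1).
\]
\end{remark}

\begin{remark}
Taking $W$ constant in part (3), we see that every nonempty compact convex subset
of $M$ is the support of some $f_\infty$ in the domain constructed there. In
particular, for $N\ge3$ neither convexity nor smoothness forces $f_p$ to converge,
or the first inclusion in \eqref{incl} to be an equality.
\end{remark}

\end{document}
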